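\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}

\title[A drift through an interior degenerate point]{Null controllability of parabolic equations with a drift through an interior degenerate point: the critical degeneracy $e^{-1/|x|}$ in dimension $N\ge2$}
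\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $\partial_tz-\Div(aA\nabla z)+b\cdot\nabla z+Vz=\chi_\om g$ in a bounded connected $C^2$ domain of $\R^N$, $N\ge2$. Here $A(x)$ is Lipschitz, symmetric and uniformly elliptic, $b(x)$ is $C^2$, $V(x)$ is bounded, and $a$ vanishes at one interior point outside $\overline\om$. Without drift, null controllability already fails for $a=|x|^2$. We prove that for $a=\exp(-|x|^{-\beta})$ it holds if and only if $b(0)\ne0$ and $\beta<1$. It then holds in every time $T$, and the cost satisfies $\log\log C_T=T^{-\beta/(1-\beta)+o(1)}$ as $T\to0$. If $b(0)\neq0$ and $\beta\ge1$, solutions have a backward uniqueness property that needs no boundary condition. For a moving degeneracy $a=|x-\gamma(t)|^\alpha$, with $\alpha\ge2$ and $\gamma\in C^2$, null controllability holds if and only if $\gamma$ is not an integral curve of $b$.
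\end{abstract}

\maketitle

\section{Introduction}

Parabolic equations with a vanishing diffusion coefficient occur in boundary layer theory, population genetics and climate models (see \cite{CMV16,MRV}). In many of these models a transport term remains active where the diffusion disappears. A basic question is how strong the degeneracy may be if a control acting far from it is to bring every solution to rest.

Uniformly parabolic equations with regular coefficients are null controllable in any time from any open set, by the Carleman estimates of \cite{FI,LR}. In one dimension, with diffusion $x^\alpha$ degenerating at an endpoint, this remains true for $\alpha<2$ and fails for $\alpha\ge2$ (see \cite{CMV08}). Interior degeneracy in one dimension is studied in \cite{CFM,FM}. If the control acts on only one side of the degenerate point, the threshold is $\alpha=1$ \cite{CFM}.

In dimension $N\ge2$, Wu, Hu, Liu and Yang \cite{WHLY} considered the operator $\Div(|x|^\alpha A\nabla\cdot)$ with $0<\alpha<2$. They obtained null controllability when the control region $\om$ contains the origin, and approximate controllability when it does not. Yang, Guo and Zhong \cite{YGZ} proved null controllability for $0\notin\overline\om$, $A=I$ and $0<\alpha<2$. For these equations the restriction $\alpha<2$ is necessary (see Lemma \ref{rest} below).

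In this theory first order terms have been treated as perturbations. Either the drift vanishes at the degenerate point \cite{FdT}, or the degeneracy is weak \cite{WD,XWN}. Transport is known to help in other problems: Kolmogorov equations \cite{B}, the vanishing viscosity limit \cite{CG,GL}, and moving controls \cite{CRZ}. In the last two, the motion has to bring the points of the domain into the control region. We know of no earlier null controllability result for a diffusion that vanishes in all directions, to order two or more, at an interior point outside $\overline\om$.

In this paper we show that, in the geometry of \cite{WHLY}, the condition $b(0)\neq0$ on the drift removes the barrier $\alpha=2$, and we find the barrier that replaces it. No trajectory of $b$ has to meet $\om$. Under the regularity assumptions of Section 2, every power $|x|^\alpha$ with $\alpha\geq2$ gives a null controllable equation, and the coefficient $\exp(-|x|^{-\beta})$ does so exactly when $\beta<1$. We also determine the exponent in the doubly exponential cost for $\beta<1$, and we characterize null controllability for a moving point of degeneracy of finite order $\alpha\geq2$.

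The threshold can be explained informally. At accuracy $e^{-m}$, the equation behaves like a transport equation in the ball $\{a<1/m\}$, whose radius is $(\log m)^{-1/\beta}$. Outside this ball information spreads almost instantly. Passing from accuracy $e^{-m}$ to $e^{-2m}$ therefore takes roughly the time needed to cross the ball. For $m=2^n$ these times add up to $\sum n^{-1/\beta}$, which is finite exactly when $\beta<1$.

To prove controllability we join an energy estimate inside the ball to a Carleman estimate outside. To prove the converse we follow smallness around a loop: backward along the drift through the ball, out on the upstream side, and around the ball to the downstream side. Each turn moves backward in time. Both arguments use that the complement of the ball is connected. Several tools are borrowed. The weight away from the origin comes from \cite{FI}, and weighted dissipation estimates along a flow appear in \cite{CG,GL}. The iteration in time is that of \cite{LR,M}. The separation of low and high time frequencies goes back to Tataru \cite{T}, and its use in an iteration of local estimates is inspired by \cite{LL}.

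Section 2 states the results. Section 3 deals with well-posedness and local estimates. Section 4 contains the Carleman estimates and the proofs for each case. The Appendix treats a drift that vanishes at the degenerate point.

\section{Main results}

Consider the problem
\begin{equation}\label{sys}
\begin{cases}
\partial_tz-\Div(aA\nabla z)+b\cdot\nabla z+Vz=\chi_\om g&\text{in }Q=\Om\times(0,T),\\
z=0&\text{on }\Sigma=\Gamma\times(0,T),\\
z(0)=z_0&\text{in }\Om.
\end{cases}
\end{equation}
The following assumptions hold in all the theorems. The set $\Om\subset\R^N$, $N\ge2$, is bounded, open and connected, with $C^2$ boundary $\Gamma$. The control region $\om\subset\Om$ is nonempty and open, and $0\in\Om\setminus\overline\om$. The coefficients $A,b,V$ are real and independent of time. The matrix $A$ is symmetric and Lipschitz, with $\lambda_-I\le A\le\lambda_+I$ and $\lambda_->0$. Moreover $b\in C^2(\overline\Om;\R^N)$ and $V\in L^\infty(\Om)$. Unless otherwise stated, $a$ is one of the functions
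\begin{equation}\label{coef}
a(x)=\exp(-|x|^{-\beta})\quad(\beta>0),\qquad a(x)=|x|^\alpha\quad(\alpha\ge2).
\end{equation}
We write
\[
Lz=-\Div(aA\nabla z)+b\cdot\nabla z+Vz,\qquad P=\partial_t+L,\qquad|\xi|_A^2=A\xi\cdot\xi .
\]
The norm of $L^2(\cK)$ is $\|\cdot\|_\cK$, and we omit $\cK$ when it is the whole domain.

The solution space $\cH$ is the closure of $C_0^\infty(\Om)$ for the norm $\|z\|+\|\sqrt a\,\nabla z\|$. The equation is understood in $\mathcal D'(Q)$, with $b\cdot\nabla z=\Div(bz)-z\Div b$.

\begin{theorem}\label{wp}
For $z_0\in L^2(\Om)$ and $g\in L^2(Q)$, problem \eqref{sys} has a unique solution $z\in C([0,T];L^2(\Om))\cap L^2(0,T;\cH)$. Its norm in this space is at most $C(\|z_0\|+\|g\|)$.
\end{theorem}

The system is \emph{null controllable in time $T$} if for each $z_0$ there is a $g$ with $z(T)=0$. The \emph{cost} $C_T$ is the least constant for which one can always take $\|g\|\le C_T\|z_0\|$.

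\subsection{Null controllability for the case of \texorpdfstring{$\beta<1$}{beta<1}}

\begin{theorem}\label{pos}
Let $a=\exp(-|x|^{-\beta})$ with $0<\beta<1$, and let $b(0)\ne0$. Then \eqref{sys} is null controllable in every time $T>0$, and
\begin{equation}\label{cost}
\log\log C_T=T^{-\frac\beta{1-\beta}+o(1)}\qquad\text{as }T\to0 .
\end{equation}
\end{theorem}

\subsection{Backward uniqueness and lack of null controllability for the case of \texorpdfstring{$\beta\ge1$}{beta>=1}}

The next theorem assumes no boundary condition. It is false for the heat equation.

\begin{theorem}\label{bu}
Let $a=\exp(-|x|^{-\beta})$ with $\beta\ge1$, and let $b(0)\ne0$. Let $\Om_0\subset\Om$ be a connected open neighborhood of $0$. Suppose that
\[
z\in C([0,T];L^2(\Om_0))\cap L^2(0,T;H^1_{\rm loc}(\Om_0\setminus\{0\}))
\]
solves $Pz=0$ in $(\Om_0\setminus\{0\})\times(0,T)$. If $z(T)=0$ in $\Om_0$, then $z=0$ in $\Om_0\times(0,T)$.
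\end{theorem}

In this case an initial state can be driven to zero only if it already vanishes on the component of $\Om\setminus\overline\om$ that contains the origin. Theorems \ref{pos} and \ref{bu}, together with Lemma \ref{rest}, give the following classification.

\begin{theorem}\label{class}
Let $a=\exp(-|x|^{-\beta})$, $\beta>0$, and let $T>0$. Then \eqref{sys} is null controllable in time $T$ if and only if $b(0)\ne0$ and $\beta<1$.
\end{theorem}

\subsection{The case of a moving degeneracy of finite order}

\begin{theorem}\label{mov}
Let $\alpha\ge2$, $\gamma\in C^2([0,T];\Om\setminus\overline\om)$ and $a(x,t)=|x-\gamma(t)|^\alpha$. Then \eqref{sys} is null controllable in time $T$ if and only if $\gamma'(t)\ne b(\gamma(t))$ for some $t\in[0,T]$.
\end{theorem}

Solutions are defined here through the change of variables in Subsection \ref{smov}. For a fixed point the condition is $b(0)\ne0$. For $b=0$, any motion of the degenerate point makes the equation null controllable.

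\begin{remark}
For both coefficients in \eqref{coef}, the system is always approximately controllable. Indeed, $\Om\setminus\{0\}$ is connected, so the unique continuation property recalled in Subsection \ref{sprel} applies to the adjoint equation. For the exponential coefficient our proofs use that $A,b,V$ do not depend on time, and we make no claim otherwise.
\end{remark}

\section{Well-posedness results}

In this section, in Subsection \ref{sgen} and in the Appendix, $a$ is as in \eqref{coef}, but $A$ and $b$ may be any Lipschitz functions of $(x,t)$, with $A$ symmetric and uniformly elliptic, and $V\in L^\infty(Q)$. Both $\sqrt a$ and $\nabla a$ are Lipschitz.

\subsection{Some preliminaries}\label{sprel}

\begin{lemma}\label{energy}
Let $z\in L^2(0,T;\cH)$ and $Pz=F\in L^2(Q)$. Then $z\in C([0,T];L^2(\Om))$. For every Lipschitz function $\Phi(x,t)$, the function $v=e^\Phi z$ satisfies
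\begin{multline}\label{en}
\frac12\frac d{dt}\|v\|^2+\int_\Om a|\nabla v|_A^2\\
-\int_\Om\Big(\Phi_t+b\cdot\nabla\Phi+a|\nabla\Phi|_A^2+\frac12\Div b-V\Big)v^2=\int_\Om e^\Phi Fv .
\end{multline}
\end{lemma}

\begin{proof}
Let $J_\eps$ be a mollifier in $x$, let $\chi\in C_0^\infty(\Om)$ equal $1$ near $0$, and put $z_\eps=J_\eps(\chi z)+(1-\chi)z$. Then $z_\eps\in L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$. Friedrichs' lemma states that $[\varphi\partial_i,J_\eps]w\to0$ in $L^2$ if $\varphi$ is Lipschitz and $w\in L^2$ has compact support. Apply it with $\varphi=\sqrt a$ and $\varphi=b_i$. We get $z_\eps\to z$ in $L^2(0,T;\cH)$ and
\[
\partial_tz_\eps+b\cdot\nabla z_\eps=\Div(\sqrt a\,G_\eps)+F_\eps,
\]
where $G_\eps\to\sqrt aA\nabla z$ and $F_\eps\to F-Vz$ in $L^2(Q)$. Testing the equation of $z_\eps-z_{\eps'}$ with this difference shows that $z_\eps$ converges in $C([0,T];L^2)$. Testing the equation of $z_\eps$ with $e^{2\Phi}z_\eps$, integrating the drift term by parts and passing to the limit gives \eqref{en}.
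\end{proof}

Our estimates depend on a small radius $\rho$. Constants $c,C>0$, also in exponents, are independent of $\rho$, and $o(1)$ refers to $\rho\to0$. Put
\[
E=\frac1{a(\rho)},\qquad j=|\log\rho|\,\log|\log\rho|,\qquad r_k=\rho+k\ell,
\]
where $a(\rho)$ is the value of $a$ on $|x|=\rho$. We take $\ell=\rho^{1+\beta}/\beta$ for the exponential coefficient and $\ell=\rho/8$ for the power. In the exponential case, Taylor's formula gives
\begin{equation}\label{layer}
a(r_k)=(1+o(1))\,e^k/E\qquad\text{uniformly for }|k|\le j^3,
\end{equation}
and for all fixed $c,C>0$ we have
\begin{equation}\label{scales}
j^C=o(\rho^{-c}),\qquad\rho^{-C}=o(e^{cj}),\qquad e^{Cj}=o(E^c).
\end{equation}

Away from the origin the equation is locally uniformly parabolic. Hence a solution of $Pu=0$ has $u_t,\nabla^2u\in L^2_{\rm loc}$ there, up to $\Gamma$ if $u$ vanishes on $\Gamma$. We also recall the unique continuation property (see \cite{EF}): if $\Om_1\subset\Om\setminus\{0\}$ is open and connected, $Pu=0$ in $\Om_1\times I$, and $u=0$ in $B\times I$ for a ball $B\subset\Om_1$, then $u=0$ in $\Om_1\times I$.

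\begin{lemma}\label{cacc}
Let $\cK\subset\cK'\subset(\Om\setminus B_{\rho/2})\times\R$, and let $\cK'$ contain the $\rho^C$-neighborhood of $\cK$ in $\Om\times\R$. Let $Pu=0$ in $\cK'$, with $u=0$ on the part of $\Gamma\times\R$ reached by this neighborhood. If $|\nabla_{x,t}\Phi|\le E^C$, then
\[
\|e^\Phi\nabla u\|_\cK\le E^{C}\|e^\Phi u\|_{\cK'} .
\]
If the coefficients are independent of time, then also $\|u_t\|_\cK+\|u_{tt}\|_\cK\le E^{C}\|u\|_{\cK'}$.
\end{lemma}

\begin{proof}
We have $a\ge E^{-C}$ on $\cK'$, and $\rho^{-1}\le E^C$. For a cutoff $\chi$, multiply the equation by $\chi^2e^{2\Phi}u$ to estimate $\nabla u$, and by $\chi^2u_t$ to estimate $u_t$. Difference quotients show that $u_t$ is again a local solution, which gives the bound for $u_{tt}$.
\end{proof}

\subsection{Proof of Theorem \ref{wp}}

Replace $a$ by $a+\eps$. The energy identity bounds the corresponding solutions in $L^\infty(0,T;L^2)\cap L^2(0,T;\cH)$, and it bounds $\sqrt\eps\,\nabla z$ in $L^2(Q)$. A weak limit solves \eqref{sys}. Continuity, uniqueness and the estimate follow from Lemma \ref{energy}. \qed

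\smallskip
By this construction, nonnegative data give nonnegative solutions. The approximation in Lemma \ref{energy} also justifies the usual duality identity. After reversing time, the adjoint equation has the same form as the original one, with $-b$ and $V-\Div b$ in place of $b$ and $V$. Null controllability with cost $C_T$ is equivalent to the inequality
\begin{equation}\label{obs}
\|u(T)\|\le C_T\|u\|_{\om\times(0,T)}
\end{equation}
for its solutions. When studying \eqref{obs} we call this equation $Pu=0$ again. Adding a constant to $V$ changes $C_T$ by a factor at most $e^{CT}$. So we assume that $V\ge1+\|\Div b\|_\infty$, and then $e^t\|u(t)\|$ is nonincreasing. For coefficients independent of time we obtain a semigroup $e^{-tL}$, whose generator has domain $\{u\in\cH:Lu\in L^2\}$.

When $b(0)\ne0$, a rotation and a linear change of time let us assume that $b(0)=e_1$.

\section{Carleman estimates}

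\subsection{A weighted inequality}\label{sgen}

Put $\Delta_A=\Div(A\nabla\cdot)$ and $\tilde b=b-A\nabla a$. Given a $C^2$ weight $\Phi(x,t)$, define
\[
X=\tilde b+2aA\nabla\Phi,\qquad\cD=\partial_t+X\cdot\nabla,\qquad W=|\nabla\Phi|_A^2+\frac{\Phi_t+\tilde b\cdot\nabla\Phi}a .
\]
Given a Lipschitz function $q$, put $P_1v=\cD v+qv/2$ and
\begin{align*}
\cQ(v,\xi)={}&2\sum_{i,k}(A\xi)_i\,\partial_iX_k\,\xi_k-(\cD A)\xi\cdot\xi+(\cD W)v^2+(q-\Div X)\big(|\xi|_A^2-Wv^2\big)\\
&+vA\xi\cdot\nabla q-\frac2a\Big(\frac q2-a\Delta_A\Phi-V\Big)^2v^2 .
\end{align*}

\begin{lemma}\label{carl}
Let $u$ have compact support in $(\overline\Om\setminus\{0\})\times\R$, with $u,u_t,\nabla^2u\in L^2$ and $u=0$ on $\Gamma$. Suppose that $X\cdot\mathbf n\le0$ where the support meets $\Gamma\times\R$, with $\mathbf n$ the outer normal. Then $v=e^\Phi u$ satisfies
\begin{equation}\label{carl1}
\iint\Big(\cQ(v,\nabla v)+\frac{|P_1v|^2}a\Big)\le2\iint\frac{e^{2\Phi}|Pu|^2}a .
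\end{equation}
\end{lemma}

\begin{proof}
Let $Sv=-\Delta_Av-Wv$. Direct computation gives
\[
P_1v+aSv=e^\Phi Pu+(q/2-a\Delta_A\Phi-V)v .
\]
Also $a^{-1}(P_1v+aSv)^2\ge a^{-1}|P_1v|^2+2P_1v\,Sv$. We integrate the last product by parts, using
\[
2A\nabla v\cdot\nabla\cD v=\cD|\nabla v|_A^2-(\cD A)\nabla v\cdot\nabla v+2\sum_{i,k}(A\nabla v)_i\,\partial_iX_k\,\partial_kv .
\]
Since $\nabla v$ is normal on $\Gamma$, the integral of $2P_1v\,Sv$ equals the integral of the first five terms of $\cQ$, plus $-\iint_{\Gamma\times\R}(X\cdot\mathbf n)|\nabla v|_A^2\ge0$. The computation extends to the stated regularity by approximation, and \eqref{carl1} follows.
\end{proof}

In particular, if the support of $u$ lies in $\{|x|\ge\rho/2\}$, then
\begin{equation}\label{carl2}
\cQ(v,\xi)\ge v^2\ \text{ on the support}\quad\Longrightarrow\quad\|e^\Phi u\|\le E^C\|e^\Phi Pu\| .
\end{equation}

Next let $\Phi=\phi(x)+\psi(t)$ be smooth. For a Lipschitz function $\kappa$ we always take
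\[
q=2A\nabla a\cdot\nabla\phi+2a\tr(A\nabla^2\phi)+a\kappa .
\]
We write $G=|\nabla\phi|_A$, $\cN=|\xi|_A^2+G^2v^2$ and
\[
\cQ_0=4\nabla^2\phi(A\xi,A\xi)+4\nabla^2\phi(A\nabla\phi,A\nabla\phi)v^2+\kappa\big(|\xi|_A^2-G^2v^2\big).
\]

\begin{lemma}\label{add}
Suppose that at some point $aG\ge1$, and that for some $l\in(0,C]$
\[
|\nabla^2\phi|+|\kappa|\le\frac{CG}l,\quad|\nabla^3\phi|+|\nabla\kappa|\le\frac{CG}{l^2},\quad l|\nabla a|+l^2|\nabla^2a|\le Ca .
\]
Then at this point
\begin{equation}\label{add1}
\cQ\ge a\cQ_0+4(A\nabla a\cdot\xi)(A\nabla\phi\cdot\xi)-(C_AaG+C\cR)\cN,
\end{equation}
where $C_A\ge1$ depends only on $A$, and
\[
\cR=\frac1l+\frac a{l^2}+\frac{|\psi'|}{Gl}+\frac{|\psi''|}{aG^2}.
\]
\end{lemma}

\begin{proof}
Below, the terms $O(aG)$ and $O(aG^3)$ come from derivatives of $A$, and their constants depend only on $A$. We have
\begin{align*}
\partial_iX_k&=2\partial_ia\,(A\nabla\phi)_k+2a(A\nabla^2\phi)_{ki}+O(aG)+O(1),\\
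\cD A&=O(aG)+O(1),\qquad q-\Div X=a\kappa+O(aG)+O(1),\\
\cD(G^2)&=4a\nabla^2\phi(A\nabla\phi,A\nabla\phi)+O(aG^3)+O(G^2/l).
\end{align*}
The function $W_1=W-G^2$ satisfies
\[
|W_1|+l|\nabla W_1|\le C(G+|\psi'|)/a,\qquad|\partial_tW_1|\le(CG+|\psi''|)/a .
\]
Since $|X|\le CaG$ and $|q-\Div X|\le CaG/l$, its contribution to $\cQ$ is $O(\cR)G^2v^2$. Finally, $|q|+|a\Delta_A\Phi|+|V|+l|\nabla q|\le CaG/l$. So the last two terms of $\cQ$ are $O(a/l^2)\cN$.
\end{proof}

We shall use weights $\phi=f(\eta)$ with $f'>0$. Put $\mu=f''/f'$ and
\begin{equation}\label{kappa}
\kappa=(2\mu-4)f'|\nabla\eta|_A^2 .
\end{equation}
Where $\nabla\eta\ne0$, substitution gives
\begin{equation}\label{Q0}
\cQ_0/f'=2\mu|\nabla\eta|_A^2\,\cN+4\mu(A\nabla\eta\cdot\xi)^2+4\mathcal E,
\end{equation}
with
\[
\mathcal E=\nabla^2\eta(A\xi,A\xi)-|\nabla\eta|_A^2|\xi|_A^2+\Big(\frac{\nabla^2\eta(A\nabla\eta,A\nabla\eta)}{|\nabla\eta|_A^2}+|\nabla\eta|_A^2\Big)G^2v^2 .
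\]
Always $|\mathcal E|\le C(|\nabla^2\eta|+|\nabla\eta|^2)\cN$. If $A$ is constant and $\eta=\log|A^{-1/2}x|$, then $\mathcal E=-2(A\nabla\eta\cdot\xi)^2$.

For the exponential coefficient, the term with $\nabla a$ in \eqref{add1} is large and has no sign. The next lemma removes it when the diffusion dominates the drift and the high time frequencies are small. We write $\widehat U(\varsigma)=\int e^{-i\varsigma t}U(t)\,dt$.

\begin{lemma}\label{slow}
Let $a=\exp(-|x|^{-\beta})$, $D\subset\Om\setminus B_\rho$ and $v=e^\phi U$, where $U$ is supported in a bounded time interval $I$. Suppose that for some $\sigma>0$ we have, on $D\times I$,
\begin{gather}
a\sigma\ge e^{j/2},\quad G\ge\rho^C\sigma,\quad\sum_{k=1}^3|\nabla^k\phi|+|\kappa|+|\nabla\kappa|+|\psi'|+|\psi''|\le\rho^{-C}\sigma,\label{slow1}\\
\cQ_0\ge3C_AG\cN-\rho^{-C}G^{-1}(A\nabla\phi\cdot\xi)^2.\label{slow2}
\end{gather}
Suppose also that $\|U_{tt}\|_{D\times\R}\le E^C$, and that $\|\widehat U(\varsigma)\|_D\le C\delta^4$ for $|\varsigma|\ge\sigma$, where $0<\delta\le1$. Then, for small $\rho$,
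\[
\iint_{D\times\R}\Big(\cQ(v,\nabla v)+\frac{|P_1v|^2}a\Big)\ge\|v\|_{D\times\R}^2-E^Ce^{2\sup_D\phi}\delta^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{scales}, $aG$ exceeds every fixed power of $1/\rho$, and so does $G$. Lemma \ref{add} applies with $l=\rho^C$ and $\cR\le\rho^{-C}$. By Young's inequality,
\[
\cQ\ge aG\cN-\rho^{-C}(aG)^{-1}(aA\nabla\phi\cdot\xi)^2 .
\]
Now use $2aA\nabla\phi\cdot\nabla v=P_1v-v_t-\tilde b\cdot\nabla v-qv/2$ and $|q|\le\rho^{-C}aG$. We obtain the pointwise bound
\[
\cQ(v,\nabla v)+a^{-1}|P_1v|^2\ge\tfrac12aG^3v^2-v_t^2\ge(\sigma^2+1)v^2-v_t^2 .
\]
Since $\phi$ does not depend on $t$, Plancherel's theorem reduces the claim to
\[
\int_{|\varsigma|\ge\sigma}\varsigma^2\|\widehat U(\varsigma)\|_D^2\,d\varsigma\le E^C\delta^2 .
\]
The range $|\varsigma|\le\delta^{-2}$ contributes at most $C\delta^{-6}\delta^8$. The rest contributes at most $C\delta^4\|U_{tt}\|_{D\times\R}^2$.
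\end{proof}

\subsection{The case of \texorpdfstring{$\beta<1$}{beta<1}}\label{spos}

Let $a=\exp(-|x|^{-\beta})$ and $b(0)=e_1$. Fix $p$ with $0<2p<1-\beta$, and put $\tau=\rho^{1-2p}$.

Near the origin we use the weight $\phi_0=-6E_0x_1$, where $E_0=\eps_0E$. In $B_{r_3}$ we have $b_1\ge3/4$ and $a\le C/E$. Hence, for a small fixed $\eps_0>0$,
\begin{equation}\label{tilt}
b\cdot\nabla\phi_0+a|\nabla\phi_0|_A^2\le-3E_0\qquad\text{in }B_{r_3}.
\end{equation}
Put
\[
M=E_0\tau,\qquad\psi(t)=-\frac{E_0}{2\tau}(t-\tau)^2 .
\]
On $[0,2\tau]$ we have $|\psi'|\le E_0$. So \eqref{en} and \eqref{tilt} give
\begin{equation}\label{inner}
\|e^{\phi_0+\psi}u_1\|\le\|e^{\phi_0+\psi}Pu_1\|
\end{equation}
for $u_1$ as in Lemma \ref{energy} with compact support in $B_{r_3}\times(0,2\tau)$.

Let $\chi_0(t)$ be a cutoff supported in $|t-\tau|\le3\tau/4$ and equal to $1$ for $|t-\tau|\le\tau/2$. Where $\chi_0\ne1$ we have $\psi\le-M/8$. We first estimate the high time frequencies. Put $\Lambda=\rho/\ell=\beta\rho^{-\beta}$ and $\sigma=2E\Lambda^4$.

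\begin{lemma}\label{high}
Let $u=e^{-tL}u_0$, $\|u_0\|=1$, and $U=\chi_0e^\psi u$. Then $\|\widehat U(\varsigma)\|\le2e^{-M/8}$ for $|\varsigma|\ge\sigma$ and small $\rho$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{res}
\|(L-\zeta)^{-1}\|\le e^{CE\rho}\qquad\text{if }0\le\operatorname{Re}\zeta\le E_0,\quad|\operatorname{Im}\zeta|\ge E\Lambda^4 .
\end{equation}
Multiply $\phi_0$ by a cutoff equal to $1$ on $B_{r_1}$ and supported in $B_{r_2}$, and call the result $\varphi$. Then $|\varphi|\le CE\rho$ and $|\nabla\varphi|\le CE\Lambda$. Let $\chi$ be a cutoff equal to $0$ on $B_\rho$ and to $1$ outside $B_{r_1}$. For complex $w$ in the domain of $L$, put
\[
v=e^\varphi w,\qquad F=e^\varphi(L-\zeta)w,\qquad Y=\|\sqrt a\,\nabla v\|^2+E\|v\|^2 .
\]
Apply \eqref{en} to the real and imaginary parts of $w$, and use \eqref{tilt} in $B_{r_1}$. This gives
\[
Y\le C\|F\|\|v\|+CE\Lambda^2\|\chi v\|^2 .
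\]
Next multiply the equation of $v$ by $\chi^2\overline v$ and take imaginary parts. Since $a\ge1/E$ outside $B_\rho$,
\begin{align*}
|\operatorname{Im}\zeta|\,\|\chi v\|^2&\le\|F\|\|v\|+C\int_{|x|>\rho}\big(1+a|\nabla\varphi|+a|\nabla\chi|\big)|\nabla v||v|\\
&\le\|F\|\|v\|+C\Lambda Y .
\end{align*}
Hence $Y\le C\|F\|\|v\|+CY/\Lambda$, and so $\|v\|\le\|F\|$. This is a uniform a priori bound on two connected half-strips. Both meet the imaginary axis, which lies in the resolvent set. Thus \eqref{res} holds.

Extend $u$ by zero to $t<0$. Then $\widehat u(\varsigma)=(L+i\varsigma)^{-1}u_0$, and
\[
\widehat{e^\psi u}(\varsigma)=\Big(\frac\tau{2\pi E_0}\Big)^{1/2}\int_\R e^{i\tau y-\tau y^2/(2E_0)}(L+i\varsigma+iy)^{-1}u_0\,dy .
\]
For $|\varsigma|\ge\sigma$, \eqref{res} lets us replace $[-E_0,E_0]$ by the other three sides of the rectangle of height $E_0$ above it. If $y=y_1+iy_2$ and $0\le y_2\le E_0$, the exponential has modulus at most $\exp(-\tau y_2/2-\tau y_1^2/(2E_0))$. On the new contour this is at most $e^{-M/2}$, with Gaussian decay on the real half-lines, where the resolvent has norm at most $1$. As $E\rho=o(M)$, we get $\|\widehat{e^\psi u}(\varsigma)\|\le e^{-M/4}$. Finally, $(1-\chi_0)e^\psi u$ has norm at most $e^{-M/8}$ in $L^1(\R;L^2)$.
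\end{proof}

We now construct the outer weight. Fix a ball $\om'\Subset\om$. There is a smooth function $\eta_0$ on $\overline\Om\setminus\{0\}$ such that
\begin{equation}\label{eta0}
\eta_0=\log|A(0)^{-1/2}x|\ \text{near }0,\quad\nabla\eta_0\ne0\ \text{outside }\om',\quad A\nabla\eta_0\cdot\mathbf n<0\ \text{on }\Gamma .
\end{equation}
Indeed, take a Morse function with this form near $0$ and with gradient close to $-\mathbf n$ on $\Gamma$. As in \cite[Lemma 1.1]{FI}, move its finitely many critical points into $\om'$ by a compactly supported diffeomorphism of the connected set $\Om\setminus\{0\}$.

Near $0$, the difference $\eta_0-\log|x|$ is homogeneous of degree zero. Interpolating with a slowly varying cutoff in $\log(|x|/\rho)$, we obtain a function $\eta$ with
\[
\eta=\log|x|\quad\text{for }|x|\le3\rho,\qquad\eta=\eta_0\quad\text{for }|x|\ge C_1\rho,
\]
and with $x\cdot\nabla\eta\ge1/2$ and $|\nabla^k\eta|\le C_k|x|^{-k}$, $k\geq1$, in between.

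Let $R_1$ be small and then $\lambda$ large, both independent of $\rho$. Choose fixed nonnegative functions $\zeta_1,\zeta_2,\zeta_3\in C_0^\infty(\R)$ such that $\zeta_1(\eta-\log\rho)=1$ for $\rho/2\le|x|\le C_1\rho$, $\zeta_2(\eta)=1$ for $|x|\ge R_1$, and $\zeta_3=1$ on $[-1,1]$. Define $f$ by $f(\log\rho)=0$, $f'(\log\rho)=j^2E\rho$ and
\begin{equation}\label{mu}
\frac{f''(\eta)}{f'(\eta)}=\mu=p+\lambda\zeta_1(\eta-\log\rho)+\lambda\zeta_2(\eta)+\frac\Lambda j\,\zeta_3\Big(\frac\Lambda j(\eta-\log\rho)\Big).
\end{equation}
The last three terms have bounded integrals in $\eta$. Therefore $f'(\eta)\asymp j^2E\rho\,(|x|/\rho)^p$. For $|x|\geq\rho/2$ put
\begin{equation}\label{phi}
\phi=f(\eta)+\zeta_4(|x|/\rho)\,\phi_0,
\end{equation}
where $\zeta_4=1$ on $[0,2]$ and $\zeta_4=0$ on $[3,\infty)$. Take $\kappa$ as in \eqref{kappa}. We have
\begin{equation}\label{size}
\sup|\phi|+\sup_{B_{2\rho}}|\phi_0|+\log E\le Cj^2E\rho^{1-p}=o(M),
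\end{equation}
and
\begin{equation}\label{overlap}
\phi\le\phi_0-E\ell\ \text{ for }r_{-4}\le|x|\le r_{-1},\qquad\phi_0\le\phi-E\ell\ \text{ for }r_1\le|x|\le r_4 .
\end{equation}
Let $\chi_2(x)$ be a cutoff equal to $0$ on $B_{r_{-3}}$ and to $1$ outside $B_{r_{-2}}$.

\begin{proposition}\label{outer}
Let $u=e^{-tL}u_0$, $\|u_0\|=1$, and $u_2=\chi_0\chi_2u$. Then, for small $\rho$,
\begin{equation}\label{outer1}
\|e^{\phi+\psi}u_2\|\le E^C\|e^{\phi+\psi}Pu_2\|+e^{o(M)}\big(\|u\|_{\om\times(0,2\tau)}+e^{-M/32}\big).
\end{equation}
\end{proposition}

\begin{proof}
We apply Lemma \ref{carl}. The condition on $\Gamma$ holds by \eqref{eta0}, because $f'\to\infty$. We first bound $\cQ_0$ from below in three regions.

If $\rho/2\le|x|\le C_1\rho$, then $\mu\ge\lambda$. For large $\lambda$, formula \eqref{Q0} gives
\begin{equation}\label{near}
\cQ_0\ge c\mu f'\rho^{-2}\cN
\end{equation}
for the weight $f(\eta)$. The second term in \eqref{phi} changes the gradient by $O(j^{-2}f'/\rho)$ and the Hessian by $O(j^{-2}f'/\rho^2)$. So \eqref{near} holds for $\phi$ too.

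If $C_1\rho\le|x|\le R_1$, then $A=A(0)+O(|x|)$ and $\mu\ge p$. Thus
\[
\cQ_0/f'\ge(2p-C|x|)|\nabla\eta|_A^2\,\cN-8(A\nabla\eta\cdot\xi)^2 .
\]
Since $|\nabla\eta|\asymp1/|x|$, this gives \eqref{slow2} if $R_1$ is small. If $|x|\ge R_1$ and $x\notin\om'$, then \eqref{slow2} follows from \eqref{Q0} for large $\lambda$.

Now consider the layer $r_{-3}\le|x|\le r_j$. There $\mu\asymp\Lambda/j$, $G\asymp j^2E$ and $aE\ge c$. Lemma \ref{add} applies with $l=\ell$, and
\[
C_AaG+C\cR\le CaE/\ell,\qquad a\cQ_0\ge cj\,(aE/\ell)\,\cN .
\]
The vectors $\nabla a$ and $\nabla f(\eta)$ are positive multiples of $x$, and $|\nabla\phi_0|\le CE$. Hence
\[
4(A\nabla a\cdot\xi)(A\nabla\phi\cdot\xi)\ge-C(aE/\ell)|\xi|^2 .
\]
As $j\to\infty$, we conclude that $\cQ\ge v^2$ in the layer.

On $D=\Om\setminus(B_{r_j}\cup\om')$ we use Lemma \ref{slow}. We have checked \eqref{slow2}, and \eqref{slow1} follows from \eqref{layer} and \eqref{mu}. Lemmas \ref{cacc} and \ref{high} give the hypotheses on $U$, with $\delta=e^{-M/32}$.

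On $\om'$ we have $|\cQ|\le E^C(|\xi|^2+v^2)$. By Lemma \ref{cacc} and \eqref{size}, this region contributes at most $e^{o(M)}\|u\|^2_{\om\times(0,2\tau)}$. Adding the three contributions in \eqref{carl1} proves \eqref{outer1}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{pos}, except for the lower bound in \eqref{cost}.}
Let $u$ be as in Proposition \ref{outer}, and put
\[
Y_1=\|e^{\phi_0+\psi}u\|_{B_\rho\times(0,2\tau)},\qquad Y_2=\|e^{\phi+\psi}u\|_{(\Om\setminus B_\rho)\times(0,2\tau)} .
\]
Apply \eqref{inner} to $\chi_0\chi_1u$, where $\chi_1=1$ on $B_{r_2}$ and $\chi_1\in C_0^\infty(B_{r_3})$. Apply \eqref{outer1} to $\chi_0\chi_2u$. By Lemma \ref{cacc}, the commutators with $\chi_1$ and $\chi_2$ are controlled by weighted norms of $u$ on the two rings in \eqref{overlap}. By \eqref{size}, the times at which $\chi_0\ne1$ contribute at most $e^{-M/8+o(M)}$. Therefore
\[
Y_1+Y_2\le E^Ce^{-E\ell}(Y_1+Y_2)+e^{o(M)}\big(\|u\|_{\om\times(0,2\tau)}+e^{-M/32}\big).
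\]
The first term on the right can be absorbed. Since $\psi\ge-1$ for $|t-\tau|\le1/E$, and $\|u(t)\|$ decreases, we have $Y_1+Y_2\ge e^{-o(M)}\|u(2\tau)\|$. With $m=M/100$ it follows that every solution satisfies
\begin{equation}\label{interp}
\|u(t+2\tau)\|\le e^m\|u\|_{\om\times(t,t+2\tau)}+e^{-3m}\|u(t)\| .
\end{equation}

Every large $m$ corresponds to a small $\rho$, and $\log m\sim\rho^{-\beta}$. Thus $\tau\le C(\log m)^{-\nu}$ with $\nu=(1-2p)/\beta>1$. Take $m_n=2^nm_0$, with corresponding $\tau_n$, and put $t_n=\sum_{i\ge n}2\tau_i$. Then $t_0\le C(\log m_0)^{1-\nu}$. So $t_0\le T$ if $\log m_0=C(1+T^{-1/(\nu-1)})$ with $C$ large. By \eqref{interp},
\[
e^{-2m_n}\|u(t_n)\|\le e^{-m_n}\|u\|_{\om\times(0,T)}+e^{-2m_{n+1}}\|u(t_{n+1})\| .
\]
Summing over $n$ gives \eqref{obs} with $C_T\le e^{2m_0}$. Since $1/(\nu-1)=\beta/(1-\beta-2p)$ and $p>0$ is arbitrarily small, we obtain the upper bound in \eqref{cost}. \qed

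\subsection{The case of \texorpdfstring{$\beta\ge1$}{beta>=1}, and the lower bound for the cost}

Let $a=\exp(-|x|^{-\beta})$, for the moment with any $\beta>0$, and let $b(0)=e_1$. Fix $R\le1$ with $B_{4R}\subset\Om$, and put
\[
\cO(\rho)=\{\rho<|x|<R\},\qquad m(\rho)=Ee^{-j},\qquad\rho'=\rho+16j\ell .
\]
We say that $w$ has \emph{level} $m$ on a set $\cK$ if $\|w\|_\cK\le e^{-m}$. For a probability density $K$ supported in $[0,\infty)$, let
\[
w^K(t)=\int K(s)w(t+s)\,ds .
\]
This averaging preserves both the equation and the level on sets of the form $D\times(t_1,\infty)$.

\begin{proposition}\label{loop}
There is $c_0>0$ such that the following holds for small $\rho$, uniformly for bounded $T$ and $-1\le t_0\le T$. Suppose that $\|w\|_{B_{4R}\times\R}\le1$, that $w=0$ for $t>T$, and that $Pw=0$ in $(B_{4R}\setminus\{0\})\times(t_0-\rho,\infty)$. If $w$ has level $m(\rho)$ on $\cO(\rho)\times(t_0,\infty)$, then $w^K$ has level $m(\rho')$ on $\cO(\rho')\times(t_0-c_0\rho,\infty)$, for a probability density $K$ supported in $[0,\rho^2]$.
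\end{proposition}

\begin{proof}
All levels below exceed $E^{1/2}$. Hence factors $E^C$, and coverings by $\rho^{-C}$ sets, change them only by a factor $1+o(1)$. Commutators with cutoffs are always estimated by Lemma \ref{cacc} with $\Phi=0$. Fix $\vartheta\in(0,1/10)$ such that $(1-6\vartheta^2)^{-\beta/2}\le3/2$, and define the upstream patch
\[
\mathcal U=\{\rho\le|x|\le r_1,\ -2\vartheta\rho\le x_1\le-\vartheta\rho\}.
\]

\emph{Step 1: backward along the drift.} Let $m_1=Ee^{-2j}$. We show that
\begin{equation}\label{st1}
w\text{ has level }2m_1\text{ on }\mathcal U\times(t_0-\vartheta\rho,\infty).
\end{equation}
Near the origin, write $x$ as the position at time $s$ of the trajectory of $b$ starting at $(0,y')$. This is a $C^2$ change of variables. In the coordinates $s$ and $y=(t-s,y')$ we have $\partial_t+b\cdot\nabla=\partial_s$.

Take $x^*\in\mathcal U$ and $t^*\ge t_0-\vartheta\rho$, with coordinates $(s^*,y^*)$. For $|s-s^*|\le\rho$ the trajectory through $x^*$ is $x^*+(s-s^*)e_1+O(\rho^2)$, and $|x|^2$ is convex along it. It crosses $B_\rho$ and leaves $B_{r_1}$ at a parameter $s^\sharp=s^*+2|x_1^*|+o(\rho)$. Put $d=\rho\ell$ and consider the tube
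\[
\mathcal T=\{s^*-3\ell\le s\le s^\sharp+\ell,\ |y-y^*|\le d\}.
\]
In $\mathcal T$ we have $(1-6\vartheta^2)^{1/2}\rho\le|x|\le\rho+C\ell$, so $E^{-3/2}\le a\le C/E$. Moreover $a\ge c/E$ where $|s-s^*|\le3\ell$. The end $\{s\ge s^\sharp\}$ of the tube, with its $d$-neighborhood, lies in $\cO(\rho)\times(t_0,\infty)$.

With $m=m(\rho)$, take
\[
\Phi=mE\int_{s^*-2\ell}^sa(s',y')\,e^{s'/\rho}\,ds'-m\frac{|y-y^*|^2}{d^2}.
\]
Its first and second derivatives are $O(\rho^{-C}m)$, and $\rho^{-C}m/E\to0$. Also $(\Phi_t+b\cdot\nabla\Phi)/a=mEe^{s/\rho}$. Consequently
\[
X=b+o(1),\qquad W=mE\big(e^{s/\rho}+o(1)\big),
\]
where the errors are small together with their first derivatives. In particular $\cD W\ge cmE/\rho$. Moreover $a\Delta_A\Phi=o(1)$. If $q$ is a large constant, we get
\[
\cQ\ge|\xi|^2+\big(cmE/\rho-CmE-CE^{3/2}\big)v^2\ge v^2\qquad\text{in }\mathcal T.
\]
Apply \eqref{carl2} to $\chi w$, where $\chi$ is supported in $\mathcal T$ and equals $1$ for $s^*-2\ell\le s\le s^\sharp$, $|y-y^*|\le d/2$. The first term of $\Phi$ is at most $C\rho m$. Thus $\Phi\le0$ where $s\le s^*-2\ell$ or $|y-y^*|\ge d/2$. Near the end $s\ge s^\sharp$, the function $w$ has level $m$. Hence $\|e^\Phi\chi w\|\le E^C$.

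For $|s-s^*|\le\ell$ and $|y-y^*|\le\ell d$ we have $\Phi\ge c\ell m$. Since $m_1=o(\ell m)$, a covering by these neighborhoods proves \eqref{st1}.

\emph{Step 2: outward on the upstream side.} Fix $x^\circ$ with $|x^\circ|=\rho'$ and $x_1^\circ=-\frac32\vartheta\rho$. Let $m_2=Ee^{-14j}$. We show that
\begin{equation}\label{st2}
w\text{ has level }m_2/10\text{ on }B(x^\circ,\ell)\times(t_0-\tfrac34\vartheta\rho,\infty).
\end{equation}
Let $h=|x|^{-\beta}$. For $t^\circ\ge t_0-\frac34\vartheta\rho$, take
\[
H=h-\rho^{-\beta}-\frac{|x-x^\circ|^2+|t-t^\circ|^2}{j^3\ell^2},\qquad\Phi=m_1e^{3H/4}.
\]
We work in $\cK=\{|x|\ge\rho,\ H\ge-16j-4\}$. This set lies within distance $5j^2\ell$ of $(x^\circ,t^\circ)$, and $\Phi\ge cm_2$ on it. In $\cK$,
\[
\ell\nabla h=-x^\circ/\rho+o(1),\qquad\nabla_{x,t}(H-h)=o(\ell^{-1}),\qquad\nabla^2_{x,t}H=o(\ell^{-2}).
\]
Put
\[
Y_0=H_t+\tilde b\cdot\nabla H,\qquad Y=\tfrac34a\Phi|\nabla H|_A^2,\qquad Z=Y_0+2Y .
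\]
Because we are upstream, $Y_0=(\frac32\vartheta+o(1))/\ell$ is positive. We have
\[
X=\tilde b+\tfrac32a\Phi A\nabla H,\quad1+|X|\le C\ell Z,\quad\cD H=Z,\quad\cD h=Z+o(Z),
\]
and
\[
W=\tfrac9{16}\Phi^2|\nabla H|_A^2+\tfrac34\Phi Y_0/a=\tfrac34\Phi(Y+Y_0)/a .
\]
The two summands of $W$ are positive. Their logarithmic derivatives along $\cD$ are $\frac32Z+o(Z)$ and $\frac74Z+o(Z)$. So $\cD W\ge(\frac32-o(1))ZW$. Next,
\[
\partial_iX_k=-\tfrac38a\Phi\,\partial_iH\,(A\nabla H)_k+o(Z),\quad\Div X=-\tfrac12Y+o(Z),\quad\cD A=o(Z).
\]
Choose $q=Z-Y/2$. By the Cauchy--Schwarz inequality, the first four terms of $\cQ$ add up to at least
\[
(Z-Y-o(Z))|\xi|_A^2+(\tfrac12-o(1))ZWv^2\ge\tfrac13Z\big(|\xi|_A^2+Wv^2\big).
\]
We also have $|q|+|a\Delta_A\Phi|+|V|+\ell|\nabla q|\le CZ$, $W\ge c\Phi^2/\ell^2$ and $aW\ge c\Phi Z$. Hence the last two terms of $\cQ$ are $O(1/\Phi)Z(|\xi|_A^2+Wv^2)$. Thus $\cQ\ge v^2$ in $\cK$.

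Apply \eqref{carl2} to $\chi w$, where $\chi$ is a product of two cutoffs. The first rises from $0$ to $1$ as $|x|$ goes from $r_{1/3}$ to $r_{2/3}$. The second rises from $0$ to $1$ as $H$ goes from $-16j-4$ to $-16j-3$. In the first transition zone, $\Phi\le m_1$ and \eqref{st1} applies. In the second, $\Phi\le e^{-9/4}m_2$. So
\[
\|e^\Phi\chi w\|\le E^C\exp(e^{-9/4}m_2).
\]
For $|x-x^\circ|\le\ell$ and $|t-t^\circ|\le\ell$, \eqref{layer} gives $H\ge-16j-2$. There $\chi=1$ and $\Phi\ge e^{-3/2}m_2$. Since $e^{-3/2}-e^{-9/4}>1/10$, we obtain \eqref{st2}.

\emph{Step 3: around the ball.} Let $n=\lfloor m_2/10\rfloor$, and let $K$ be the $n$-fold convolution of the uniform density on $[0,\rho^2/n]$. With $\sigma=12n/\rho^2$ we have
\begin{equation}\label{kernel}
|\widehat K(\varsigma)|\le\Big(\frac{2n}{\rho^2|\varsigma|}\Big)^n\le e^{-n}\qquad\text{for }|\varsigma|\ge\sigma/2 .
\end{equation}
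For $\rho'\le|x_0|\le R$, put $r=r(x_0)=(|x_0|-\rho'+\ell)/5$. Then $B(x_0,5r)$ lies in $\{\rho'-\ell\le|x|\le2R\}$, where $a\sigma\ge e^j$ by \eqref{layer}.

We claim that there is $\theta\in(0,1)$, depending only on $A$, with the following property for each fixed $C_0$ and small $\rho$. Let $\rho^{C_0}n\le m\le n$ and $t_1\ge t_0-\frac34\vartheta\rho$. \emph{If $w^K$ has level $m$ on $B(x_0,r)\times(t_1,\infty)$, then it has level $\theta m$ on $B(x_0,2r)\times(t_1+\rho^2,\infty)$.}

To see this, let $t_2\ge t_1+\rho^2$ and take
\[
\phi=\frac m{16}e^{-\lambda|x-x_0|/r},\qquad\psi=-m\frac{(t-t_2)^2}{\rho^4},\qquad D=\{r/4\le|x-x_0|\le4r\}.
\]
Use \eqref{kappa} and \eqref{Q0} with $\eta=-|x-x_0|/r$ and $\mu=\lambda$. Since $r\le1$, a large $\lambda$ depending only on $A$ gives \eqref{slow2}. The bounds \eqref{slow1} hold because $r\ge\ell/5$ and $\rho^{C_0}n\le m\le n$.

Let $\chi(x)$ be supported in $D$ and equal $1$ for $r/2\le|x-x_0|\le3r$. Let $\chi_0(t)$ be supported in $|t-t_2|\le\frac34\rho^2$ and equal $1$ for $|t-t_2|\le\frac12\rho^2$. Put $U=\chi\chi_0e^\psi w^K$. The Fourier transform of $e^\psi w^K$ is a convolution. For $|\varsigma|\ge\sigma$, one of its two factors is evaluated at a frequency of modulus at least $\sigma/2$. By \eqref{kernel}, the Gaussian decay of $\widehat{e^\psi}$ and the Cauchy--Schwarz inequality, its norm is at most $Ce^{-n}$. The cutoff $\chi_0$ changes it by at most $Ce^{-m/4}$. So Lemma \ref{slow} applies with $\delta=e^{-m/16}$, and Lemma \ref{carl} gives
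\[
\|e^\phi U\|\le E^C\big(\|e^{\phi+\psi}P(\chi\chi_0w^K)\|+1\big)\le E^C\exp\Big(\frac m{16}e^{-3\lambda}\Big).
\]
In the last step we used the assumed level on the inner transition zone of $\chi$, the size of $\phi$ on the outer one, and $\psi\le-m/4$ where $\chi_0'\ne0$. For $|x-x_0|\le2r$ and $|t-t_2|\le\rho^3$ we have $\phi+\psi\ge\frac m{16}e^{-2\lambda}-\rho^2m$. This proves the claim with $\theta=(e^{-2\lambda}-e^{-3\lambda})/32$.

If $|x_0'-x_0|\le r(x_0)/2$, then $B(x_0',r(x_0'))\subset B(x_0,2r(x_0))$. Every point of $\cO(\rho')$ can be reached from $x^\circ$ in at most $C|\log\rho|$ such steps: move radially to $|x|=R$, then along this sphere, then radially inward. Here we use $N\ge2$. Choose $C_0$ so that $\theta^{C|\log\rho|}\ge\rho^{C_0}$. Starting from \eqref{st2}, we find that $w^K$ has level $\rho^{C_0}n/2$ on
\[
\cO(\rho')\times\big(t_0-\tfrac34\vartheta\rho+C\rho^2|\log\rho|,\infty\big).
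\]
By \eqref{layer} and \eqref{scales}, $\rho^{C_0}n/2\ge Ee^{-15j}\ge m(\rho')$. The proposition follows with $c_0=\vartheta/2$.
\end{proof}

We now iterate. Let $\rho_0$ be small and $\rho_{i+1}=\rho_i'$. For $t_0=T$, the hypothesis on the level holds trivially. As long as the radii stay small and the equation holds on the required time intervals, $n$ applications give a probability density $K_n$ such that
\begin{equation}\label{iter}
\|w^{K_n}\|_{\cO(\rho_n)\times(T_n,\infty)}\le e^{-m(\rho_n)},\qquad T_n=T-c_0\sum_{i<n}\rho_i .
\end{equation}
The support of $K_n$ lies in $[0,\sum_{i<n}\rho_i^2]\subset[0,C\rho_n(T-T_n)]$. Since $\rho_{i+1}-\rho_i=\frac{16}\beta j(\rho_i)\rho_i^{1+\beta}=o(\rho_i)$, we have
\begin{equation}\label{time}
T-T_n\asymp\int_{\rho_0}^{\rho_n}\frac{dr}{r^\beta\,|\log r|\,\log|\log r|}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{bu}.}
Take $B_{4R}\subset\Om_0$. Extend $z$ by zero outside $(0,T)$, and let $w$ be a nonzero multiple of $z$ with norm at most $1$. Since $z(T)=0$, the function $w$ solves the equation in the punctured ball for all $t>0$.

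Fix $t'\in(0,T)$ and a small $\bar\rho<t'$. For $\beta\ge1$ the integral in \eqref{time} diverges at zero. So we can choose $\rho_0$ such that the first $n$ with $T_n\le t'$ satisfies $\rho_n\le\bar\rho$. Then \eqref{iter} holds, and $K_n$ is supported in $[0,C\bar\rho]$. As $\bar\rho\to0$, we have $w^{K_n}\to w$ in $L^2$ and $m(\rho_n)\to\infty$. Hence $z=0$ in $B_R\times(t',T)$. Now let $t'\to0$ and apply unique continuation in $\Om_0\setminus\{0\}$. \qed

\medskip
\noindent\textbf{Proof of the lower bound in \eqref{cost}.}
Let $\beta<1$ and $B_{4R}\subset\Om\setminus\overline\om$. By strong continuity of the semigroup, we can fix $y\in L^2(\Om)$ and $t_*\in(0,1)$ such that $z_0=e^{-t_*L}y$ does not vanish identically in $B_R$. For small $T$, let $z$ be a solution driven from $z_0$ to zero with $\|g\|\le C_T\|z_0\|$. Extend it by $e^{-(t+t_*)L}y$ on $(-t_*,0)$, and by zero outside $(-t_*,T)$. Then $w=z/(C+CC_T)$ has norm at most $1$, and it solves the equation in $B_{4R}\times(-t_*,\infty)$.

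Fix $\eps\in(0,\beta)$ and define $\bar\rho$ by $\bar\rho^{\,1-\beta+\eps}=T$. Then $\bar\rho=o(T)$. The integral in \eqref{time} over $(\bar\rho/2,\bar\rho)$, divided by $T$, tends to infinity. Start from $\rho_0=\bar\rho/2$ and stop at the first $n$ with $T_n\le-T$. Then $\rho_n\le\bar\rho$, and $K_n$ is supported in $[0,T/2]$.

For $-T<t<-T/2$, the function $z^{K_n}(t)$ is an average of values of the fixed free solution at times in $(-T,0)$. So it tends to $z_0$ in $L^2$ as $T\to0$, uniformly in $t$. By \eqref{iter},
\[
c\sqrt T\le(1+C_T)\,e^{-m(\rho_n)},\qquad\log m(\rho_n)\ge\tfrac12\bar\rho^{\,-\beta}=\tfrac12T^{-\frac\beta{1-\beta+\eps}} .
\]
Since $\eps$ is arbitrary, Theorem \ref{pos} is proved. \qed

\subsection{The case of a moving degeneracy of finite order}\label{smov}

\noindent\textbf{Proof of Theorem \ref{mov}.}
Translate so that $\gamma(0)=0$. Let $\Xi_t$ be the flow of the field $\gamma'(t)\chi(x-\gamma(t))$. Here $\chi\in C_0^\infty$ equals $1$ near $0$, and its support is so small that the field vanishes near $\Gamma\cup\overline\om$. Then $\Xi_t$ is the identity near $\Gamma\cup\overline\om$, and $\Xi_t(x)=x+\gamma(t)$ near $0$. The function $z(\Xi_t(x),t)$ solves a problem of the form \eqref{sys} with $a=|x|^\alpha$. The new $A$ and $b$ are Lipschitz in $(x,t)$, and the new drift at the origin is $b(\gamma(t))-\gamma'(t)$. Section 3 applies to this problem. If the drift at the origin vanishes for all $t$, Lemma \ref{rest} shows that null controllability fails.

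Otherwise, it suffices to prove \eqref{obs} on a short time interval on which, after normalization, $b_1\ge3/4$ near the origin. We follow Subsection \ref{spos}, with $E=\rho^{-\alpha}$ and $\ell=\rho/8$, and with these changes:
\begin{itemize}
\item $p\in(1/2,1)$ satisfies $(1-p)\lambda_+\le\lambda_-/4$, and $\tau=\rho^{(1-p)/2}$;
\item $\eta=\eta_0$ is as in \eqref{eta0}, but equals $\log|x|$ near $0$;
\item $\mu=p+\lambda\zeta_2(\eta)$.
\end{itemize}
Then \eqref{inner}, \eqref{size} and \eqref{overlap} still hold. We shall show that $\cQ\ge v^2$ on $\{|x|\ge\rho/2\}\setminus\om'$. This gives \eqref{outer1} without any use of time frequencies.

Put $\cQ_1=\cQ_0+4a^{-1}(A\nabla a\cdot\xi)(A\nabla\phi\cdot\xi)$ and $\hat x=x/|x|$. For $|x|\le2R_1$ take $\kappa=-2\lambda_-f'/|x|^2$. For the weight $\phi=f(\log|x|)$ we compute
\begin{align*}
\frac{|x|^2}{4f'}\cQ_1={}&|A\xi|^2+(\mu-2+\alpha)(\hat x\cdot A\xi)^2-\frac{\lambda_-}2\big(|\xi|_A^2-G^2v^2\big)\\
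&+\big(|A\nabla\phi|^2+(\mu-2)(\hat x\cdot A\nabla\phi)^2\big)v^2\\
\ge{}&\frac{\lambda_-}2|\xi|_A^2+\Big(\frac{\lambda_-}2-(1-p)\lambda_+\Big)G^2v^2\ge\frac{\lambda_-}4\cN .
\end{align*}
The second term of \eqref{phi} causes a relative error $O(j^{-2})$. For small $R_1$ we therefore have
\begin{equation}\label{Q1}
\cQ_1\ge(C_A+c/|x|)\,G\cN\qquad\text{for }\rho/2\le|x|\le2R_1 .
\end{equation}
For $|x|\ge R_1$ and $x\notin\om'$, the same bound follows from \eqref{Q0}, with $\kappa$ as in \eqref{kappa} and $\lambda$ large. Since $\cQ_1$ is affine in $\kappa$, we can join the two choices by a partition of unity.

Now apply Lemma \ref{add} with $l=|x|$. Outside $\om'$ we have
\[
a=E^{-1}(|x|/\rho)^\alpha,\qquad G\asymp j^2E(|x|/\rho)^{p-1}.
\]
As $\alpha\ge2$ and $\tau\ge\rho$, it follows that
\[
\frac{|x|\cR}{aG}\le C\Big(\frac1{aG}+\frac1{|x|G}+\frac E{aG^2}+\frac{E|x|}{\tau a^2G^3}\Big)\le\frac C{j^2}.
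\]
Thus \eqref{add1} and \eqref{Q1} give $\cQ\ge c\,aG|x|^{-1}\cN\ge v^2$, as required.

Since $E^Ce^{-E\ell}\to0$, the argument of Subsection \ref{spos} yields \eqref{interp}, uniformly on the subintervals of length $2\tau$ of our time interval. Now $\tau\le Cm^{-c}$. So the sum of the $\tau_n$ for $m_n=2^nm_0$ tends to zero as $m_0\to\infty$, and the same summation proves \eqref{obs}. \qed

\section{Appendix}

The following obstruction is the analogue of the one known in one dimension for $\alpha\ge2$ (see \cite{CMV08}). We include a proof in the generality of Section 3.

\begin{lemma}\label{rest}
Let $a$ be as in \eqref{coef}, and let $b(0,t)=0$ for all $t\in[0,T]$. Then \eqref{sys} is not null controllable in time $T$.
\end{lemma}

\begin{proof}
We disprove \eqref{obs}. Let $Pu=0$ and $u(0)=\eps^{-N/2}\chi_{B_\eps}$, so that $u\ge0$. Since $a\le C|x|^2$ and $|b|\le C|x|$, identity \eqref{en} with $\Phi=N\log(1+|x|/\eps)$ gives
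\begin{equation}\label{conc}
\|(1+|x|/\eps)^Nu(t)\|\le C,\qquad0\le t\le T,
\end{equation}
with $C$ independent of $\eps$. In particular $\|u\|_{\om\times(0,T)}\le C\eps^N$.

Test the equation with a fixed $\chi\in C_0^\infty(\Om)$ such that $0\le\chi\le1$ and $\chi=1$ near $0$. By \eqref{conc},
\[
\frac d{dt}\int\chi u\ge-C\int\chi u-C\eps^N .
\]
Hence $\int u(T)\ge c\,\eps^{N/2}$ for small $\eps$. For $k\ge1$, split this integral at $|x|=k\eps$. The Cauchy--Schwarz inequality and \eqref{conc} give
\[
c\,\eps^{N/2}\le C(k\eps)^{N/2}\|u(T)\|+C(\eps/k)^{N/2}.
\]
Fixing $k$ large, we see that $\|u(T)\|$ stays bounded below as $\eps\to0$. This contradicts \eqref{obs}.
\end{proof}

\end{document}
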